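# Sharp rates and an optimal-order parameter rule for the nonmonotone Levenberg–Marquardt method under a Hölderian error bound with γ(1+ν) > 1

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the nonmonotone Levenberg–Marquardt (LM) method of Zheng, Yang and Cao near a solution at which a Hölderian local error bound of order $\gamma$ holds and the Jacobian is Hölderian continuous of order $\nu$, where $\gamma(1+\nu)>1$. Their theorem also requires $\nu\ge 1/(2\gamma)$. We remove this restriction. Local convergence is guaranteed if and only if $(1+\nu)(1+2\nu)(5+2\nu)>8$. For runs that remain in the region of the assumptions and approach the solution set, we find the worst-case rate for every $\nu\in(0,1]$. It is superlinear for $\nu>(\sqrt{17}-3)/4$ and only polynomial below this value. We then add a parameter rule that uses neither $\gamma$ nor $\nu$. Under the same assumptions the new method converges locally for every $\nu\in(0,1]$, and the distance to the solution set has Q-order at least $1+\nu$, the best that any LM parameter can guarantee. Asymptotically it needs one linear system and one function value per iteration on average. If $\gamma=1$, continuity of the Jacobian suffices for superlinear convergence.

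**Keywords:** Levenberg–Marquardt method; nonlinear equations; nonmonotone technique; Hölderian local error bound; worst-case convergence rate

**Mathematics Subject Classification:** 65K05, 65H10, 90C30

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^m$ be continuously differentiable with Jacobian $J$. We are concerned with the system

$$F(x)=0, \tag{1.1}$$

whose solution set $X^*$ is supposed nonempty. All norms are 2-norms. At an iterate $x_k$ we write

$$F_k=F(x_k),\quad J_k=J(x_k),\quad f_k=\|F_k\|,\quad g_k=J_k^TF_k,\quad D_k=\operatorname{dist}(x_k,X^*).$$

The Levenberg–Marquardt (LM) method [1, 2] uses the trial step

$$d_k(\lambda)=-(J_k^TJ_k+\lambda I)^{-1}g_k,\qquad \lambda>0. \tag{1.2}$$

Yamashita and Fukushima [3] obtained quadratic convergence for $\lambda=f_k^2$ from a local error bound and a Lipschitz Jacobian. Fan and Yuan [4] extended this to $\lambda=f_k^\delta$ with $\delta\in[1,2]$. Amini, Rostami and Caristi [5] combined an adaptive parameter with the nonmonotone technique of Grippo, Lampariello and Lucidi [6].

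Later work assumes a Hölderian error bound of order $\gamma$ and a Jacobian that is Hölderian continuous of order $\nu$. See Ahookhosh et al. [7], Wang and Fan [8], Zeng and Zhou [9], and Symoens, Rahimi and Ahookhosh [10]. In [7, 10] the order obtained is at most $\gamma(1+\nu)$, and the exponent in the LM parameter must lie in an interval that depends on $\gamma$ and $\nu$. Lee and Wright [11] treat proximal Newton methods whose Jacobian is positive semidefinite at the limit. For $\gamma=1$ they allow a uniformly continuous Jacobian, provided that the damping decays slowly enough.

Zheng, Yang and Cao [12] proposed the nonmonotone method stated below as Algorithm 1. Their main result [12, Theorem 3.1] asserts the order $\gamma(1+\nu)$. Its hypotheses include $\gamma(1+\nu)>1$ and $\nu\ge1/(2\gamma)$, so it does not cover $\nu<1/2$. It also presupposes that the iterates stay near a solution and approach $X^*$.

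We keep the error bound and the Hölderian continuity, and impose only $\gamma(1+\nu)>1$ on the exponents. Put

$$s=\min\{1,\nu+\tfrac12\},\qquad q=(1+\nu)s. \tag{1.3}$$

Let $\nu_1=0.153\ldots$ be the positive root of $(1+\nu)(1+2\nu)(5+2\nu)=8$, and let $\nu_2=(\sqrt{17}-3)/4=0.280\ldots$. Then

$$\nu>\nu_1\iff(s+2)q>2,\qquad\quad \nu>\nu_2\iff q>1. \tag{1.4}$$

Algorithm 1 behaves as follows (Theorems 3.1, 3.2 and 4.1). The rates refer to runs that remain in the region of the assumptions and approach $X^*$.

| Range of $\nu$ | Worst-case rate of $f_k$ and $D_k$ | Local convergence |
|---|---|---|
| $1/2<\nu\le1$ | order $1+\nu$ | guaranteed |
| $\nu_2<\nu\le1/2$ | order $q-o(1)$ | guaranteed |
| $\nu=\nu_2$ | $\exp(-\Theta(\ln^2k))$ | guaranteed |
| $\nu_1<\nu<\nu_2$ | $k^{-q/(2-2q)}$ | guaranteed |
| $0<\nu\le\nu_1$ | $k^{-q/(2-2q)}$ | can fail |

We then remove all these losses. Algorithm 2 tests whether a step reduces the residual by the factor $\sqrt\lambda$, and replaces $\lambda$ by $\sqrt\lambda$ if it does not. It converges locally with $D_{k+1}=O(D_k^{1+\nu})$ whenever $\gamma(1+\nu)>1$, and it uses $k+O(\log k)$ trial steps in $k$ iterations. It also converges superlinearly when $\gamma=1$ and $J$ is merely continuous (Theorem 3.3). To our knowledge, the results for $\nu\le\nu_2$ and those for Algorithm 2 have no counterpart in the literature.

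Several ingredients have precedents. Lemma 3.1 shows that the error bound is in fact Lipschitzian. For isolated solutions this is essentially [7, Proposition 1], and the structure of $X^*$ for $\gamma=1$ was described by Behling and Iusem [13]. For $\gamma=1$, the one-step exponent $(1+\nu)(\nu+1/2)$ is contained in [7, Proposition 3]. The telescoping in Theorem 3.2 follows the Kurdyka–Łojasiewicz technique [14], which is applied to max-type methods in [15]. Trying a residual test before a globalized step goes back at least to [3]. Adaptation to an unknown Hölder exponent is the theme of universal methods [16]. Long steps can also be excluded by constraining the subproblem, as in Fan's trust-region method [17], whereas we only solve linear systems.

Section 2 states the two algorithms and proves global convergence. Section 3 contains the local analysis. Section 4 gives the worst-case examples, and Section 5 concludes.

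## 2. The algorithms and their global convergence

The LM parameter of [12] is

$$\lambda_k=\frac{\mu_kf_k^{\delta_k}}{1+\|g_k\|^{\delta_k}},\qquad \delta_k=\begin{cases}1/f_k,& f_k\ge1,\\ 1+1/\ln(k+e),& f_k<1.\end{cases} \tag{2.1}$$

For a trial step $d$, define

$$M_k=\max_{0\le j\le\min\{N_0,k\}}f_{k-j},\qquad Pred_k=f_k^2-\|F_k+J_kd\|^2,\qquad \hat r_k=\frac{M_k^2-\|F(x_k+d)\|^2}{Pred_k}.$$

**Algorithm 1** (the method of [12], with zero tolerance)

- **Step 0.** Choose $x_0$, an integer $N_0\ge1$, $\mu_0>\underline\mu>0$ and $0<p_0\le p_1\le p_2<1$. Put $k=0$.
- **Step 1.** Stop if $g_k=0$.
- **Step 2.** Form $\lambda_k$ by (2.1), $d_k=d_k(\lambda_k)$ and $\hat r_k$.
- **Step 3.** If $\hat r_k<p_0$, multiply $\mu_k$ by 4 and return to Step 2. Otherwise put $x_{k+1}=x_k+d_k$.
- **Step 4.** Let $\mu_{k+1}$ be $4\mu_k$ if $\hat r_k<p_1$, $\mu_k$ if $p_1\le\hat r_k\le p_2$, and $\max\{\mu_k/4,\underline\mu\}$ if $\hat r_k>p_2$. Increase $k$ by one and return to Step 1.

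**Algorithm 2** (square-root backtracking). Insert the following between Steps 1 and 2 of Algorithm 1.

- **Step 1a.** Put $\theta=1$ if $k\in\{0,1,2,4,8,\dots\}$ or if iteration $k-1$ was not fast in the sense of Step 1c. Otherwise keep the current $\theta$.
- **Step 1b.** Put $\lambda=f_k^\theta$. If $\lambda>1/4$, go to Step 2.
- **Step 1c.** If
$$\|F(x_k+d_k(\lambda))\|\le\sqrt\lambda\,f_k, \tag{2.2}$$
call the iteration *fast*. In that case put $\lambda_k=\lambda$, $d_k=d_k(\lambda)$, $x_{k+1}=x_k+d_k$ and $\mu_{k+1}=\mu_k$, increase $k$ by one and return to Step 1. Otherwise halve $\theta$ and return to Step 1b.

Each iteration evaluates one Jacobian. Each trial step costs one linear system and one value of $F$. We consider infinite runs only. In the region studied in Section 3, a finite run can stop only at a solution, by (3.4).

**Lemma 2.1.** *Let $d=d_k(\lambda)$ and $E=\|F(x_k+d)-F_k-J_kd\|$. Then*

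$$\|d\|\le\min\Big\{\frac{f_k}{2\sqrt\lambda},\frac{\|g_k\|}{\lambda}\Big\},\qquad \frac{\|g_k\|^2}{\|J_k\|^2+\lambda}\le Pred_k\le f_k^2. \tag{2.3}$$

*If $\hat r_k\le p_2$, then*

$$M_k^2-f_k^2+(1-p_2)Pred_k\le2f_kE+E^2. \tag{2.4}$$

*Proof.* The bounds on $d$ follow from (1.2) and $t/(t^2+\lambda)\le1/(2\sqrt\lambda)$. Next,

$$Pred_k=d^T(J_k^TJ_k+2\lambda I)d\ge g_k^T(J_k^TJ_k+\lambda I)^{-1}g_k,$$

which gives (2.3). If $\hat r_k\le p_2$, then

$$M_k^2-p_2Pred_k\le\|F(x_k+d)\|^2\le f_k^2-Pred_k+2f_kE+E^2.\qquad\square$$

**Lemma 2.2.** *In both algorithms the inner loops are finite and $\{M_k\}$ is nonincreasing. If $\Phi$ is nondecreasing on $[0,M_k^2]$ and $f_{j+1}^2\le\Phi(M_j^2)$ for $j=k,\dots,k+N_0$, then $M_{k+N_0+1}^2\le\Phi(M_k^2)$.*

*Proof.* As $\lambda\to\infty$ we have $E=o(1/\lambda)$, so (2.3) and (2.4) force $\hat r_k>p_2$. The loop in Steps 1b and 1c ends because $f_k^\theta\to1$ as $\theta\to0$. Every accepted step has $f_{k+1}\le M_k$, so $M_{k+1}\le M_k$. Finally, $M_{k+N_0+1}^2$ is the largest of the numbers $f_{j+1}^2\le\Phi(M_j^2)\le\Phi(M_k^2)$. $\square$

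For Algorithm 1 and a Hölderian Jacobian, the next result is [12, Theorem 2.1]. We check that the inserted steps preserve it.

**Theorem 2.1.** *If $J$ is bounded and uniformly continuous on $\mathbb R^n$, then $\liminf_{k\to\infty}\|g_k\|=0$ for both algorithms.*

*Proof.* Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$. Since $f_k\le f_0$, the numbers $f_k$, $\|g_k\|$ and the quotient $\lambda_k/\mu_k$ in (2.1) lie between positive constants. Moreover, $E=o(1/\lambda)$ uniformly in $k$. By Lemma 2.1, $\hat r_k>p_2$ whenever $\mu_k$ exceeds a fixed number. Hence $\{\mu_k\}$ is bounded, and $Pred_k$ is bounded away from zero in Step 2.

Fast iterations have $f_{k+1}\le f_k/2$. So there is $a>0$ with $f_{k+1}^2\le M_k^2-a$ in every iteration. Lemma 2.2 gives $M_{k+N_0+1}^2\le M_k^2-a$ for all $k$, which is impossible. $\square$

## 3. Local convergence of the algorithms

Fix $x^*\in X^*$. Let $N(x^*,b)$ be the closed ball of radius $b$ about $x^*$. We allow $b=\infty$, in which case the ball is $\mathbb R^n$. For any $x$, let $\bar x$ be a point of $X^*$ nearest to $x$.

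**Assumption 3.1.** There are $c>0$, $\gamma\in(0,1]$ and $b\in(0,\infty]$ with

$$c\operatorname{dist}(x,X^*)\le\|F(x)\|^\gamma\qquad\text{for all }x\in N(x^*,b). \tag{3.1}$$

We combine this with one of the next two assumptions.

**Assumption 3.2.** There are $c_h,c_J>0$ and $\nu\in(0,1]$ with $\gamma(1+\nu)>1$ such that $\|J(x)-J(y)\|\le c_h\|x-y\|^\nu$ and $\|J(x)\|\le c_J$ for all $x,y\in N(x^*,b)$.

**Assumption 3.3.** $\gamma=1$ and $b<\infty$. Nothing beyond continuity is required of $J$.

Under Assumption 3.2, put $\omega(t)=c_ht^\nu$. Under Assumption 3.3, let $\omega$ be the modulus of continuity of $J$ on $N(x^*,b)$, and let $c_J>0$ bound $\|J\|$ there. In both cases $\omega$ is nondecreasing and subadditive, and $\omega(0+)=0$. In particular, $\omega(at)\le(a+1)\omega(t)$ for $a>0$. Also

$$\|F(y)-F(x)-J(x)(y-x)\|\le\omega(\|y-x\|)\|y-x\|\qquad\text{for }x,y\in N(x^*,b). \tag{3.2}$$

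We work in the set

$$\Omega=\{x\in N(x^*,b/4):\|F(x)\|\le\varepsilon_0\}, \tag{3.3}$$

which contains a neighborhood of $x^*$. The number $\varepsilon_0\in(0,1)$ satisfies $c_J\varepsilon_0\le1$ and $\underline\mu\varepsilon_0\le1$. It will be reduced finitely many times and then fixed. The letter $C$ denotes positive constants that depend only on the data in the assumptions and on the parameters of the algorithm. They remain valid when $\varepsilon_0$ is reduced.

### 3.1. Estimates for one step

**Lemma 3.1.** *Let Assumption 3.1 hold together with Assumption 3.2 or 3.3. There is $\sigma>0$ such that all nonzero singular values of $J(z)$, $z\in X^*\cap N(x^*,b/2)$, are at least $\sigma$. If $\varepsilon_0$ is small and $x_k\in\Omega$, then $x_k-\bar x_k$ is orthogonal to $\ker J(\bar x_k)$, and*

$$\tfrac\sigma2D_k\le f_k\le c_JD_k,\qquad\|g_k\|\ge\tfrac\sigma4f_k. \tag{3.4}$$

*Proof.* Let $\xi>0$ be a singular value of $J(z)$ with unit right singular vector $v$. Take $0<t\le b/4$ with $4\omega(2t)\le\xi$, and put $y=z+tv$. Then $\|\bar y-z\|\le2t$. Since $F(\bar y)=F(z)=0$, (3.2) gives

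$$\xi|v^T(\bar y-z)|\le\|J(z)(\bar y-z)\|\le2t\,\omega(2t)\le\xi t/2.$$

Hence $\|y-\bar y\|\ge v^T(y-\bar y)\ge t/2$. Also $\|F(y)\|\le2\xi t$ by (3.2). So (3.1) yields

$$ct/2\le(2\xi t)^\gamma.$$

If $\gamma=1$, this gives $\xi\ge c/4$. Otherwise Assumption 3.2 holds. Then either $b<\infty$ and $\xi\ge4\omega(b/2)$, or we may choose $t$ with $\xi=4\omega(2t)$. In the latter case $ct/2\le(16c_ht^{1+\nu})^\gamma$. As $\gamma(1+\nu)>1$, this bounds $t$, and hence $\xi$, away from zero.

Now let $x_k\in\Omega\setminus X^*$. Then $\bar x_k\in N(x^*,b/2)$. For $v\in\ker J(\bar x_k)$, (3.1) and (3.2) give $\operatorname{dist}(\bar x_k+tv,X^*)=o(|t|)$ as $t\to0$. Thus

$$\|x_k-\bar x_k\|\le\|x_k-\bar x_k-tv\|+o(|t|)$$

for both signs of $t$, which implies $v^T(x_k-\bar x_k)=0$.

Since $D_k\le\varepsilon_0^\gamma/c$, we can arrange that $\omega(D_k)\le\sigma/4$. Then $f_k\ge\sigma D_k-\omega(D_k)D_k\ge\sigma D_k/2$. The bound $f_k\le c_JD_k$ is clear. Finally,

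$$\|g_k\|D_k\ge F_k^TJ_k(x_k-\bar x_k)\ge f_k^2-f_k\omega(D_k)D_k\ge f_k^2/2,$$

which completes (3.4). $\square$

**Lemma 3.2.** *Under the assumptions of Lemma 3.1, let $x_k\in\Omega$, $\lambda>0$ and $d=d_k(\lambda)$. Then*

$$\|d\|\le Cf_k\big(1+\omega(f_k)/\sqrt\lambda\big), \tag{3.5}$$

$$\|F_k+J_kd\|\le C\big(\omega(f_k)+\lambda\big)f_k. \tag{3.6}$$

*Proof.* Write $F_k=J_k(x_k-\bar x_k)+R$ with $\|R\|\le\omega(D_k)D_k$. As in [10, Lemma 2], (1.2) gives $\|d\|\le D_k+\|R\|/(2\sqrt\lambda)$. With (3.4) this proves (3.5).

By Lemma 3.1, $x_k-\bar x_k=J(\bar x_k)^Tw$ for some $w$ with $\|w\|\le D_k/\sigma$. Hence $F_k=J_kJ_k^Tw+R'$, where $\|R'\|\le(1+c_J/\sigma)\omega(D_k)D_k$. Since $F_k+J_kd=\lambda(J_kJ_k^T+\lambda I)^{-1}F_k$, we get $\|F_k+J_kd\|\le\lambda\|w\|+\|R'\|$. This proves (3.6). $\square$

If $x_k\in\Omega$ and $\mu$ is the current value of $\mu_k$, the parameter (2.1) satisfies

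$$\tfrac12\mu f_k^{\delta_k}\le\lambda_k\le\mu f_k. \tag{3.7}$$

So every parameter tried by either algorithm at $x_k\in\Omega$ is at least $f_k^2/C$. By (3.5), every trial step satisfies

$$\|d\|\le C\big(f_k+\omega(f_k)\big). \tag{3.8}$$

We take $\varepsilon_0$ so small that all these trial points lie in $N(x^*,b)$.

### 3.2. Algorithm 1

Assumptions 3.1 and 3.2 are in force in this subsection. Put

$$s_k=\min\Big\{1,\ \nu+\frac12-\frac1{2\ln(k+e)}\Big\},\qquad q_k=(1+\nu)s_k.$$

These sequences are nondecreasing, with limits $s$ and $q$. By (3.5) and (3.7), a trial step at $x_k\in\Omega$ satisfies

$$\|d\|\le Cf_k+C\mu^{-1/2}f_k^{1+\nu-\delta_k/2}\le Cf_k^{s_k}. \tag{3.9}$$

Fix $k_1$ with $1/\ln(k_1+e)\le\nu/2$. Call an index $k$ *local* if $k\ge k_1$, $x_k\in\Omega$ and $M_k\le\varepsilon_0$. At a local index, $\delta_k\le1+\nu/2$ and $q_k\ge s_k\ge1/2$.

The analysis in [12] rests on a bound for $\mu_k$. To cover small $\nu$, we control the product $\mu_kM_k$ instead.

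**Lemma 3.3.** *Let $\varepsilon_0$ be small and let $k$ be local. If a trial step $d$ computed with the value $\mu$ has $\hat r_k\le p_2$, then*

$$M_k\le C\|d\|^{1+\nu}\qquad\text{and}\qquad\mu M_k<1.$$

*Proof.* Let $\lambda$ be the parameter of this step. By (2.3) and (3.4),

$$Pred_k\ge\frac{f_k^2}{C(1+\lambda)}. \tag{3.10}$$

In (2.4) we have $E\le c_h\|d\|^{1+\nu}$. If $\lambda\ge1$, then $\|d\|\le c_Jf_k/\lambda$, and (2.4) gives $f_k^2/\lambda\le Cf_k^{2+\nu}/\lambda$. This is impossible for small $\varepsilon_0$.

So $\lambda<1$, and the left side of (2.4) is at least $M_k^2/C$. Thus $M_k^2\le C(2M_kE+E^2)$, which implies $M_k\le CE$. This is the first assertion.

If $\mu M_k\ge1$, then (3.9) gives $\|d\|\le CM_k+CM_k^{3/2+\nu-\delta_k/2}\le CM_k$. The first assertion then yields $1\le CM_k^\nu$, which is again impossible for small $\varepsilon_0$. $\square$

**Lemma 3.4.** *There is $c_1>0$ with the following property. Suppose that all indices in $[k_0,K)$ are local, where $K\le\infty$. Then there is a finite $k_2\in[k_0,K]$ such that*

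$$\sum_{k_0\le k<k_2}\|d_k\|\le CM_{k_0}^{1/4}, \tag{3.11}$$

*and such that*

$$M_{k+N_0+1}^2\le M_k^2-c_1M_k^{2/\beta} \tag{3.12}$$

*whenever $k\ge k_2$, $k+N_0<K$ and $1/2\le\beta\le\min\{1,q_k\}$.*

*Proof.* Let $\mu_k^0$ be the value of $\mu_k$ at the start of iteration $k$. Let $k_2$ be the first index in $[k_0,K)$ with $\mu_k^0M_k\le4$, and put $k_2=K$ if there is none.

For $k_0\le k<k_2$, Lemma 3.3 shows that the first trial step has $\hat r_k>p_2$. Since $\mu_k^0/4>1/M_k\ge\underline\mu$, we get $\mu_{k+1}^0=\mu_k^0/4$. Hence $k_2$ is finite. By (2.3) and (3.7),

$$\|d_k\|\le f_k^{1-\delta_k/2}(2\mu_k^0)^{-1/2}\le M_{k_0}^{1/4}(2\mu_k^0)^{-1/2}.$$

The last factors form a geometric progression with ratio 2 and are bounded by $(2\underline\mu)^{-1/2}$. This proves (3.11).

By Lemma 3.3, $\mu$ is multiplied by 4 only when $\mu M_k<1$. Since $M_k$ is nonincreasing, the bound $\mu M_k\le4$ persists from $k_2$ on. So $\lambda_j\le4$ for $k_2\le j<K$, and (3.10) gives

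$$f_{j+1}^2\le M_j^2-p_0Pred_j\le M_j^2-f_j^2/C. \tag{3.13}$$

Let $k\le j\le k+N_0$. By (3.2) and (3.9),

$$f_{j+1}\le f_j+c_h\|d_j\|^{1+\nu}\le Cf_j^\beta,$$

where we may take $C\ge1$. So either $f_{j+1}\le M_j/2$, or $f_j^2\ge(2C)^{-4}M_j^{2/\beta}$. Using (3.13) in the second case, we obtain in both cases

$$f_{j+1}^2\le M_j^2-c_1M_j^{2/\beta}$$

with a constant $c_1\in(0,1/2]$ independent of $\beta$. The function $u\mapsto u-c_1u^{1/\beta}$ is nondecreasing on $[0,1]$, so Lemma 2.2 gives (3.12). $\square$

The hypothesis on the run in the next theorem holds if the iterates lie in $N(x^*,b/4)$ and $D_k\to0$, as is assumed in [12].

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold. Suppose that the iterates of Algorithm 1 lie in $\Omega$ for all large $k$. Then $D_k\to0$, and the following estimates hold, also with $f$ in place of $D$.*

*(i) If $\nu>\nu_2$, then $D_{k+1}=O(D_k^{q_k})$, where $q_k\to q>1$. If $\nu>1/2$, then $q_k=1+\nu$ for large $k$, and $x_k$ tends to some $\hat x\in X^*$ with $\|x_{k+1}-\hat x\|=O(\|x_k-\hat x\|^{1+\nu})$.*

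*(ii) If $\nu=\nu_2$, then $D_k=O(\exp(-\frac1{32}\ln^2k))$.*

*(iii) If $\nu<\nu_2$, then $D_k=O(k^{-\alpha})$, where $\alpha=q/(2-2q)$.*

*Proof.* By (3.4) it suffices to estimate $f_k$. All large indices are local. Lemma 3.4 with $K=\infty$ and $\beta=1/2$ shows that $M_k\to0$.

(i) By Lemma 3.3 and (3.9), a trial step with $\hat r_k\le p_2$ implies $M_k\le CM_k^{q_k}$. This is false for large $k$, so eventually $\mu_k=\underline\mu$. By (3.2), (3.6), (3.7) and (3.9),

$$f_{k+1}\le C\big(f_k^{1+\nu}+f_k^2+f_k^{q_k}\big)\le Cf_k^{q_k}.$$

If $\nu>1/2$, then $s_k=1$ and $\|d_k\|\le Cf_k$ for large $k$. So $x_k$ converges to some $\hat x\in X^*$, and for large $k$,

$$D_k\le\|x_k-\hat x\|\le C\sum_{j\ge k}f_j\le CD_k. \tag{3.14}$$

This completes (i).

Now let $q\le1$. Take $k$ large and $k/2\le j\le k$. Since $q,q_j\ge1/2$,

$$\frac2{q_j}-\frac2q\le8(q-q_j)=\frac{4(1+\nu)}{\ln(j+e)}\le\frac{16}{\ln k}.$$

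As $M_k\le M_j<1$, (3.12) with $\beta=q_j$ gives

$$M_{j+N_0+1}^2\le M_j^2-c_1M_k^{16/\ln k}M_j^{2/q}. \tag{3.15}$$

This can be applied at least $n_k=k/(3N_0+3)$ times in succession between the indices $k/2$ and $k$.

(ii) Here $q=1$. If $M_k\ge\exp(-\frac1{32}\ln^2k)$, then $M_k^{16/\ln k}\ge k^{-1/2}$. By (3.15), $M_k^2\le\exp(-c_1n_kk^{-1/2})$. This is a contradiction for large $k$.

(iii) If $M_k<k^{-\alpha}$, there is nothing to prove. Otherwise $M_k^{16/\ln k}\ge e^{-16\alpha}$. Put $a=1/q-1=1/(2\alpha)$. By (3.15) and the convexity of $u\mapsto u^{-a}$,

$$M_{j+N_0+1}^{-2a}\ge M_j^{-2a}+ac_1e^{-16\alpha}.$$

Hence $M_k^{-2a}\ge ac_1e^{-16\alpha}n_k$, so $M_k\le Ck^{-\alpha}$. $\square$

For $\nu>\nu_1$, the hypothesis on the run is automatic once an iterate comes close to $x^*$.

**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold with $\nu>\nu_1$. For every $\varepsilon>0$ there is $\rho>0$ with the following property. If an iterate of Algorithm 1 lies in $N(x^*,\rho)$, then all later iterates lie in $\Omega\cap N(x^*,\varepsilon)$ and converge to a solution. In particular, if $x^*$ is an accumulation point of $\{x_k\}$, then $x_k\to x^*$.*

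*Proof.* By (1.4) we can choose $\beta\in[1/2,1]$ and $s'\in(0,s)$ with

$$\beta<q,\qquad\eta:=s'+2-2/\beta>0.$$

(If $q>1$, take $\beta=1$.) Note that $\eta\le s'<1$. Choose $k_3\ge k_1$ with $q_{k_3}\ge\beta$ and $s_{k_3}\ge s'$.

We may assume that $N(x^*,\varepsilon)\subset\Omega$. Let $0<\varepsilon'<\varepsilon$, let $x_j\in N(x^*,\rho)$, and put $k_0=j+k_3+N_0$. Apply (3.8) $k_3+N_0$ times. If $\rho$ is small enough, independently of $j$, then $x_j,\dots,x_{k_0}\in N(x^*,\varepsilon')$. Consequently $M_{k_0}\le\min\{\varepsilon_0,c_J\varepsilon'\}$.

Let $K\le\infty$ be the first index after $k_0$ with $x_K\notin N(x^*,\varepsilon)$. All indices in $[k_0,K)$ are local. Take $k_2$ from Lemma 3.4. For $k\ge k_2$ with $k+N_0<K$, (3.12) and the concavity of $u\mapsto u^{\eta/2}$ give

$$M_k^\eta-M_{k+N_0+1}^\eta\ge\tfrac12\eta c_1M_k^{\eta-2+2/\beta}=\tfrac12\eta c_1M_k^{s'}.$$

Together with (3.9), this yields

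$$\sum_{i=k}^{k+N_0}\|d_i\|\le CM_k^{s'}\le C\big(M_k^\eta-M_{k+N_0+1}^\eta\big).$$

Sum over consecutive blocks of $N_0+1$ indices. A last incomplete block contributes at most $CM_{k_0}^{s'}$. With (3.11) we get

$$\sum_{k_0\le k<K}\|d_k\|\le C\big(M_{k_0}^{1/4}+M_{k_0}^\eta\big).$$

For small $\varepsilon'$ this is less than $\varepsilon-\varepsilon'$. Hence $K=\infty$ and $\{x_k\}$ converges. The limit is a solution by Theorem 3.1. The last assertion follows because $\varepsilon$ is arbitrary. $\square$

**Remark 3.1.** The lemmas also apply to the monotone version $N_0=0$. There (3.13) reads $f_{j+1}^2\le(1-1/C)f_j^2$. By (3.9) and (3.11), that version converges locally, at least linearly, for every $\nu>0$. The sublinear rates and the divergence in Section 4 are therefore caused by the nonmonotone test.

### 3.3. Algorithm 2

The rule (2.2) works because a rejection certifies that $\sqrt\lambda=O(\omega(f_k))$. The next parameter, $\sqrt\lambda$, is then still small enough to do no harm in (3.6).

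**Theorem 3.3.** *Let Assumption 3.1 hold together with Assumption 3.2 or 3.3. For every $\varepsilon>0$ there is $\rho>0$ such that the following holds if an iterate of Algorithm 2 lies in $N(x^*,\rho)$.*

*(i) All later iterates lie in $N(x^*,\varepsilon)$ and converge to some $\hat x\in X^*$, and $D_{k+1}/D_k\to0$.*

*(ii) Under Assumption 3.2,*
$$D_{k+1}=O(D_k^{1+\nu}).$$
*The iterates converge with R-order at least $1+\nu$, and with Q-order at least $1+\nu$ if $\nu\ge1/2$.*

*(iii) Under Assumption 3.2, the first $k$ iterations use at most $k+\log_2(1/\nu)\log_2k+O(1)$ trial steps.*

*Proof.* Let $x_k\in\Omega$, and let $\lambda$ be tried in Step 1c. If $\sqrt\lambda\ge\omega(f_k)$, then $\|d_k(\lambda)\|\le Cf_k$ by (3.5). By (3.2) and (3.6), there is a constant $L\ge1$ such that

$$\sqrt\lambda\ge\omega(f_k)\ \Longrightarrow\ \|F(x_k+d_k(\lambda))\|\le L\big(\omega(f_k)+\lambda\big)f_k. \tag{3.16}$$

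This has two consequences. First, every fast iteration at $x_k\in\Omega$ satisfies

$$f_{k+1}\le L\big(\omega(f_k)+\lambda_k\big)f_k. \tag{3.17}$$

Indeed, if $\sqrt{\lambda_k}<\omega(f_k)$, this follows from (2.2) itself.

Second, put $\lambda_*=1/(4L^2)$. Then

$$\lambda\le\lambda_*\text{ is rejected in Step 1c}\ \Longrightarrow\ \sqrt\lambda\le2L\omega(f_k). \tag{3.18}$$

Otherwise both $L\omega(f_k)$ and $L\lambda$ would be at most $\sqrt\lambda/2$, and (3.16) would imply (2.2).

Reduce $\varepsilon_0$ so that $\max\{\varepsilon_0,2L\omega(\varepsilon_0)\}\le\lambda_*$.

(i) Call iteration $k$ *good* if $x_k\in\Omega$ and the first value of $\lambda$ in Step 1b is at most $\lambda_*$. By (3.18), all values of $\lambda$ in a good iteration are at most $\lambda_*\le1/4$. The loop is finite, so a good iteration is fast.

Suppose that $x_{k+1}\in\Omega$. If iteration $k$ is good, then so is iteration $k+1$, because its first parameter is $f_{k+1}$ or $f_{k+1}^\theta\le f_k^\theta$. If iteration $k$ is not fast, then iteration $k+1$ is good because it starts with $\theta=1$. Hence, while the iterates stay in $\Omega$, at most one iteration is not fast.

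A fast iteration has $f_{k+1}\le f_k/2$. Since $\lambda_k\ge f_k$, it also has $\|d_k\|\le\sqrt{f_k}/2$ by (2.3). So consecutive fast iterations starting at $x_k$ cover a distance of at most $2\sqrt{f_k}$. The one exceptional step satisfies (3.8) and raises the residual by at most $c_J\|d_k\|$.

Therefore the length of the path from a point of $N(x^*,\rho)$ up to the first exit from $\Omega$ tends to zero with $\rho$. For small $\rho$ the iterates never leave $\Omega\cap N(x^*,\varepsilon)$. They converge to a solution $\hat x$, and

$$\|x_k-\hat x\|\le2\sqrt{f_k}\qquad\text{for large }k. \tag{3.19}$$

Let $j$ be a large power of 2. Then iteration $j$ and all later iterations are good. For $j\le k<2j$, either $\lambda_k=f_k\le f_j$, or the exponent $\theta$ of $\lambda_k$ was set by a rejection in an iteration $i\in[j,k]$. In the second case (3.18) gives

$$\lambda_k=f_k^\theta\le f_i^\theta\le2L\omega(f_j).$$

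Hence $\lambda_k\to0$. Now (3.17) and (3.4) give $D_{k+1}/D_k\to0$.

(ii) If a rejection in a good iteration $k$ produces the exponent $\theta$, then $f_k^\theta\le2Lc_hf_k^\nu$ by (3.18). Let $\theta'$ be the largest power of $1/2$ strictly below $\nu$. If $\theta<\nu$, then $\theta\le\theta'$, so $f_k^{\theta'-\nu}\le2Lc_h$. This is false for large $k$.

Thus $\theta\ge\nu$ at all times after a sufficiently late reset, and so $\lambda_k\le f_k^\nu$. By (3.17), $f_{k+1}\le Cf_k^{1+\nu}$. The claims on $D_k$ and on the R-order follow from (3.4) and (3.19). If $\nu\ge1/2$, then $\lambda_k\ge f_k$ and (3.5) give $\|d_k\|\le Cf_k$. So (3.14) holds, which gives the Q-order.

(iii) Eventually every iteration is fast and $\theta\ge\nu$. So at most $\log_2(1/\nu)$ trial steps are rejected between two consecutive large powers of 2. $\square$

## 4. Worst-case examples

The examples in this section are exact constructions; we report no numerical experiments. Two scalar equations show that Theorem 3.3 cannot be improved by another choice of the LM parameter.

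**Example 4.1.** The function $F(x)=x+|x|^{1+\nu}$ satisfies Assumptions 3.1 and 3.2 near $x^*=0$ with $\gamma=1$. For $x_k>0$ and every $\lambda>0$,

$$x_k>x_k+d_k(\lambda)\ge x_k-\frac{F(x_k)}{F'(x_k)}=\frac{\nu x_k^{1+\nu}}{1+(1+\nu)x_k^\nu}.$$

So no parameter rule guarantees an order above $1+\nu$.

**Example 4.2.** The function $F(x)=|x|^{1+\nu}$ satisfies (3.1) with $\gamma(1+\nu)=1$. For every $\lambda>0$ we have $|x_k+d_k(\lambda)|\ge\frac\nu{1+\nu}|x_k|$. So the condition $\gamma(1+\nu)>1$ cannot be dropped.

We turn to Algorithm 1, with arbitrary admissible parameters. Fix $p\in(p_2,1)$ and put $\ell(u)=u^2+u^{2+2\nu}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-1/2,1/2]$ and supported in $(-1,1)$. Let $\varphi$ be smooth, supported in $(0,1)$ and of integral 1.

We use an elementary gluing fact. If functions with pairwise disjoint supports have a common Hölder constant $A$, then their sum has Hölder constant $2A$, because any two points meet at most two supports. The same argument, applied to first-order Taylor remainders and to gradients, gives the corresponding statement for functions with Hölderian gradients.

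**Lemma 4.1.** *Let $0<\nu\le1/2$ and $H\ge1$. Let $u_k\in(0,1/2]$, with $u_{-1}=u_0$, satisfy*

$$u_{k+1}\le Hu_k^{q_k},\qquad \ell(u_{k+1})\le\max\{\ell(u_k),\ell(u_{k-1})\}-p\,\ell(u_k)\qquad(k\ge0). \tag{4.1}$$

*Then there is $F:\mathbb R^2\to\mathbb R^2$ that satisfies Assumptions 3.1 and 3.2 with $x^*=0$, $b=\infty$ and $\gamma=c=1$, where $c_h$ and $c_J$ depend only on $\nu$, $H$ and $\mu_0$. For this map, Algorithm 1 started at $(0,u_0)$ generates points $x_k=(t_k,y_k)$ with*

$$f_k^2=\ell(u_k),\qquad\frac{u_k^{s_k}}{1+2\mu_0}\le t_{k+1}-t_k\le u_k^{s_k}. \tag{4.2}$$

*Proof.* In this proof $C$ depends only on $\nu$, $H$ and $\mu_0$. We first prescribe the run and then construct $F$. Put $\delta_k=1+1/\ln(k+e)$, $\mu_k=\max\{4^{-k}\mu_0,\underline\mu\}$ and

$$a_k=u_k^{\delta_k/2},\qquad w_k=u_k^{1+\nu},\qquad F_k=\begin{pmatrix}u_k\\w_k\end{pmatrix},\qquad J_k=\begin{pmatrix}0&1\\-a_k&0\end{pmatrix}.$$

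Then $f_k^2=\ell(u_k)\le2u_k^2<1$. Formula (2.1) gives a parameter with $0<\lambda_k\le2\mu_0a_k^2\le2\mu_0u_k$. The LM step is

$$d_k=\Big(\tau_k,\,-\frac{u_k}{1+\lambda_k}\Big),\qquad\tau_k=\frac{a_kw_k}{a_k^2+\lambda_k}.$$

Define $x_0=(0,u_0)$ and $x_{k+1}=x_k+d_k$. Since $w_k/a_k=u_k^{s_k}$, (4.2) holds.

*The first component.* Put $\Delta_k=u_k\lambda_k/(1+\lambda_k)-u_{k+1}$. By (4.1) and (4.2),

$$|\Delta_k|\le2\mu_0u_k^2+Hu_k^{q_k}\le C\tau_k^{1+\nu}.$$

Define $\psi:\mathbb R\to\mathbb R$ by

$$\psi(0)=0,\qquad\psi'(t)=\sum_{k\ge0}\frac{\Delta_k}{\tau_k}\,\varphi\Big(\frac{t-t_k}{\tau_k}\Big).$$

By the gluing fact, $\psi'$ is Hölderian of order $\nu$ with constant $C$. Since $s_k\ge\nu$,

$$\sup|\psi'|\le C\sup_k\tau_k^\nu\le C\sup_ku_k^{\nu^2}. \tag{4.3}$$

Moreover, $\psi'(t_k)=0$ and $\psi(t_{k+1})-\psi(t_k)=\Delta_k$. By induction, $y_k-\psi(t_k)=u_k$.

*The second component.* Let $B_k$ be the closed ball with center $x_k$ and radius $\kappa u_k$. By (4.1) and (4.2), $u_k+u_{k+1}\le(1+H)u_k^{s_k}\le C\tau_k$. Hence we can choose $\kappa\in(0,1]$, depending only on $\nu$, $H$ and $\mu_0$, so that

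$$\kappa(u_k+u_{k+1})<\tau_k,\qquad\kappa(1+\sup|\psi'|)<1.$$

The first inequality makes the balls pairwise disjoint. The second keeps them away from the graph of $\psi$. For $x=(t,y)$ put

$$h_k(x)=\chi\Big(\frac{\|x-x_k\|}{\kappa u_k}\Big)\big(w_k-a_k(t-t_k)\big). \tag{4.4}$$

We have $w_k=u_k^{1+\nu}$ and $a_k\le u_k^{1/2}\le u_k^\nu$. By scaling, the gradients $\nabla h_k$ are bounded and Hölderian of order $\nu$, with constant $C$.

Now set

$$F(t,y)=\Big(y-\psi(t),\ \sum_kh_k(t,y)\Big).$$

Its Jacobian is bounded and Hölderian of order $\nu$. Its zero set is the graph of $\psi$, and $\|F(x)\|\ge|y-\psi(t)|\ge\operatorname{dist}(x,X^*)$. Its value and Jacobian at $x_k$ are the prescribed $F_k$ and $J_k$.

Finally, $N_0\ge1$, $Pred_k\le f_k^2$ and (4.1) give $\hat r_k\ge p>p_2$. By induction every first trial step is accepted, and Algorithm 1 produces the prescribed $x_k$ and $\mu_k$. $\square$

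**Theorem 4.1.** *Fix $\nu\in(0,1]$ and any admissible parameters of Algorithm 1. There are a map satisfying Assumptions 3.1 and 3.2 with $\gamma=1$ and a run with $x_k\in\Omega$ for all large $k$ such that the following holds.*

*(i) If $\nu>\nu_2$, then $f_{k+1}\ge c'f_k^{q_k}$ for some $c'>0$ and all large $k$.*

*(ii) If $\nu=\nu_2$, then $f_k\ge\exp(-2\ln^2k)$ for all large even $k$.*

*(iii) If $\nu<\nu_2$, then $f_k\ge k^{-\alpha}$ for all large even $k$, where $\alpha=q/(2-2q)$.*

*(iv) If $\nu\le\nu_1$, then the run in (iii), for which $b=\infty$, has $\|x_k\|\to\infty$. Moreover, there is a single map $F:\mathbb R^3\to\mathbb R^2$, satisfying both assumptions with $\gamma=1$ and $b=\infty$, for which some runs starting arbitrarily close to $x^*$ leave $N(x^*,1)$.*

*Proof.* Fix $\zeta\in(0,1/2]$ with $2\zeta^2\le1-p$. The second condition in (4.1) holds whenever $u_{k+1}\le\zeta u_k$. In each use of Lemma 4.1 below we have $u_k\to0$ and $b=\infty$, so $x_k\in\Omega$ for large $k$.

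(i) For $\nu>1/2$, use Example 4.1 with a small $x_0>0$, together with Theorem 3.2. For $\nu_2<\nu\le1/2$, apply Lemma 4.1 with $H=1$, $u_0=1/2$ and $u_{k+1}=\zeta u_k^{\max\{1,q_k\}}$.

(ii) and (iii). Put $A(i)=\exp(-2\ln^2i)$ if $q=1$, and $A(i)=i^{-\alpha}$ if $q<1$. In the latter case $\alpha>1/2$, because $q>1/2$. In both cases,

$$A(i)\le\tfrac12,\qquad A(i+1)^2\le\frac i{i+1}A(i)^2\qquad(i\ge4). \tag{4.5}$$

Fix an integer $j_0\ge4$. For $j\ge0$ write $i=j+j_0$, and define

$$u_{2j}=A(i),\qquad u_{2j+1}=\zeta\,i^{-1/2}A(i).$$

We check (4.1) with $H=1/\zeta$. For even $k$, both conditions follow from $u_{k+1}\le\zeta u_k$ and $q_k\le1$.

Let $k=2j+1$. By (4.5),

$$\ell(u_{k-1})-\ell(u_{k+1})\ge A(i)^2-A(i+1)^2\ge\frac{A(i)^2}{2i}\ge2u_k^2\ge\ell(u_k).$$

This gives the second condition. For the first, it suffices to show that $u_k^{q_k}\ge\zeta A(i)$.

- If $q<1$, then $(\alpha+1/2)q=\alpha$. Hence $u_k^{q_k}\ge u_k^q=\zeta^qA(i)\ge\zeta A(i)$.
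- If $q=1$, then $k+e\le i^2$ gives $1-q_k\ge1/(4\ln i)$. Since $\ln(1/u_k)\ge2\ln^2i$, we get $u_k^{q_k}\ge i^{1/2}u_k=\zeta A(i)$.

Lemma 4.1 now gives $f_k\ge A(k/2+j_0)\ge A(k)$ for all large even $k$.

(iv) By (1.4), $\nu\le\nu_1$ implies $\alpha s\le1$. By (4.2),

$$t_{2j+1}-t_{2j}\ge\frac{(j+j_0)^{-\alpha s}}{1+2\mu_0}.$$

As $\{t_k\}$ is increasing, $t_k\to\infty$.

To obtain a single map, we place such runs in parallel planes. The constants in Lemma 4.1 do not depend on $j_0$. By (4.3), for each integer $l\ge1$ we can take $j_0$ so large that $\sup_ku_k\le2^{-l-3}$ and $\sup|\psi'|\le4^{-l}$. Denote the resulting objects by $\psi_l$, $u_k^l$ and $x_k^l=(t_k^l,y_k^l)$. Put

$$\Theta_l(t,z)=\chi(t/4)\,\chi\big(2^{l+2}(z-2^{-l})\big),\qquad\Psi(t,z)=\sum_{l\ge1}\Theta_l(t,z)\psi_l(t).$$

The supports of the $\Theta_l$ are pairwise disjoint. Their derivatives of order $r\le2$ are $O(2^{rl})$, while $\psi_l$ and $\psi_l'$ are $O(4^{-l})$ on $[-4,4]$. Hence the functions $\psi_l\nabla\Theta_l$ are uniformly bounded and Lipschitz, and the functions $\Theta_l\psi_l'$ are uniformly bounded and Hölderian of order $\nu$. By the gluing fact, $\nabla\Psi$ is bounded and Hölderian of order $\nu$.

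Let $h$ be the sum of the functions (4.4), now on $\mathbb R^3$ and centered at $(x_k^l,2^{-l})$, over all $l$ and all $k$ with $t_k^l\le1$. For given $l$, their supports lie in the set $\{|t|\le2,\ |z-2^{-l}|\le2^{-l-3}\}$, on which $\Psi=\psi_l$. So all these supports are pairwise disjoint and miss the surface $y=\Psi(t,z)$.

As in Lemma 4.1, the map

$$F(t,y,z)=\big(y-\Psi(t,z),\ h(t,y,z)\big)$$

satisfies both assumptions with $x^*=0$, $\gamma=c=1$ and $b=\infty$. At each center its value is the prescribed $F_k$, and its Jacobian is the prescribed $J_k$ with a zero column appended. So the run from $(0,u_0^l,2^{-l})$ follows the points $(x_k^l,2^{-l})$ until $t_k^l>1$. These starting points tend to $x^*$ as $l\to\infty$. $\square$

**Remark 4.1.** The hypotheses of [12, Theorem 3.1] imply either $\nu>1/2$ or $(\gamma,\nu)=(1,1/2)$. In the first case Theorem 3.1 gives the order $1+\nu$ in place of $\gamma(1+\nu)$. In the second case it gives exponents $q_k\to3/2$. The run in Theorem 4.1(i) decays at least geometrically, so it then has $f_{k+1}/f_k^{3/2}\to\infty$. Thus, because $\delta_k>1$, the order $3/2$ of Algorithm 1 at this endpoint holds only as a limit. Algorithm 2 attains $D_{k+1}=O(D_k^{3/2})$ there.

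## 5. Conclusions

Under a Hölderian local error bound and a Hölderian continuous Jacobian with $\gamma(1+\nu)>1$, we have determined the worst-case local behavior of the nonmonotone LM method of [12] for every $\nu\in(0,1]$. Local convergence is guaranteed exactly for $\nu>\nu_1$, and superlinear convergence exactly for $\nu>\nu_2$. Square-root backtracking removes both thresholds. It keeps global convergence and attains the optimal order $1+\nu$ without knowledge of $\gamma$ or $\nu$, at the cost of $O(\log k)$ extra trial steps in $k$ iterations. For $\gamma=1$ it converges superlinearly with a merely continuous Jacobian. These results are asymptotic, and the practical performance of Algorithm 2 remains to be tested.
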